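# Single-Index Bandits without Monotonicity: Uniform Estimation and Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression and contextual bandits in which each mean response is an unknown $\beta$-Hölder function of an unknown linear index in $\mathbb R^d$. Ma and Cai ask whether an index plug-in estimator can be optimal in sup-norm when $\beta<1$ and the response is not monotone. We show that it can, for every $\beta>0$ and every unknown design whose two-dimensional marginals are bounded below around the evaluation set. Our estimator adapts to $\beta$ and has error $O((d\log n/n)^{\beta/(2\beta+1)})$, which is minimax in both $n$ and $d$. We then consider bandits with arm-specific indices and links under a margin condition with exponent $\alpha$. A policy that does not know $\alpha$ has regret $\tilde O\big(n^{(1+\beta)/(1+(2+\alpha)\beta)}+\sqrt{dn}\big)$, with no monotonicity, density or overlap condition. For $\alpha\beta\le1$ we prove a lower bound that matches up to subpolynomial factors. The first term is necessary even for known indices with densities bounded below. Hence the full class of single-index bandits is polynomially harder than its one-dimensional and full-information counterparts.

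## 1 Introduction

In a contextual bandit, a learner observes a covariate, chooses one of $K$ arms and sees the reward of that arm only. For $\beta$-smooth rewards in dimension $d$ and margin exponent $\alpha$, the optimal regret is $n^{1-(1+\alpha)\beta/(2\beta+d)}$ (Rigollet and Zeevi, 2010; Perchet and Rigollet, 2013, for $\beta\le1$). Single-index models aim to remove $d$ from this exponent by letting each reward depend on one unknown projection.

The sharpest result of this kind is due to Ma and Cai (2025). They obtain the one-dimensional rate $n^{1-(1+\alpha)\beta/(2\beta+1)}$ on a subclass with monotone responses, regular designs, and links that can be learned where decisions are difficult. Their main tool is a sup-norm bound for a smoother applied along a maximum rank correlation estimate of the index. Two questions remain. Their Remark 1 records that, without monotonicity, sup-norm optimal index plug-in estimation for $\beta<1$ "appears to be open even offline". They also point out that their optimality theory covers a structured subclass, and not all single-index bandits. We address both questions.

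Earlier work on estimation gives partial answers to the first. Gaïffas and Lecué (2007) aggregate univariate smoothers over a grid of directions and attain the optimal integrated squared error, which does not control the sup-norm. Goldenshluger and Lepski (2009) obtain sup-norm results in Gaussian white noise. Lepski and Serdyukova (2014) treat bivariate regression with kernel weights that involve the design density, and Serdyukova (2026) gives pointwise lower bounds in fixed dimension. We require neither knowledge nor smoothness of the design density, and we allow $d$ to grow.

For bandits, Kang et al. (2026) and Dey et al. (2026) study an index and link shared by all arms, and Arya and Ong (2026) study a shared link. Reductions to regression (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022) give regret $n^{(1+p)/(2+p)}$ for classes with entropy $\delta^{-p}$, but do not exploit a margin. The gap-dependent bounds of Foster et al. (2021) require control of a disagreement coefficient, which entropy alone does not provide.

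Our method compares two candidate functions only where they differ by more than the approximation error. This is a thresholded form of the tournaments of Yatracos (1985) and Devroye and Lugosi (2001). The winner is uniformly accurate outside a small exceptional set. In regression, a four-point identity for ridge functions shows that such a small set cannot hide a large error. In bandits, we keep the exceptional set and balance its cost against the cost of further exploration.

### Contributions

- **Optimal uniform estimation.** Theorem 1 gives an adaptive plug-in estimator with sup-norm error $(d\log n/n)^{\beta/(2\beta+1)}$. Theorem 2 shows that this rate is minimax.
- **Margin-adaptive regret from entropy alone.** Theorem 3 applies to any reward class with sup-norm nets. For entropy $\delta^{-p}$ it gives regret $\tilde O(n^{(1+p)/(2+p+\alpha)}+\sqrt n)$ without knowledge of $\alpha$.
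- **Minimax regret for single-index bandits.** Corollary 2 determines the minimax regret up to subpolynomial factors when $\alpha\beta\le1$. It also covers $\alpha\le 1$ and all $\beta$ when $d\ge16\log^3n$.
- **A polynomial price for bandit feedback.** Corollary 3 separates bandit feedback from full information on the same class. For $\alpha=\beta=1$, bandit feedback forces regret $n^{1/2}$, while full information permits $\tilde O(n^{1/3})$.

**Notation.** We write $P$ for the covariate law, $P\psi=\int\psi\,dP$, $y_+=\max(y,0)$, and $|x|$ for the Euclidean norm. Constants $c,C$ may change from line to line. They may depend on $K$ and the constants in the assumptions, but not on $n$ or $d$. Statements hold for $n$ larger than such a constant, and $\tilde O,\tilde\Theta$ hide logarithms.

## 2 Problem Setup

The vectors $(X_t,Y_t^{(1)},\dots,Y_t^{(K)})$, $t\le n$, are i.i.d., with $X_t\in\mathbb R^d$, $2\le d\le n$, and
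$$Y_t^{(k)}=g_k(X_t)+\xi_t^{(k)},\qquad g_k(x)=f_k(\theta_k^\top x),\qquad|\theta_k|=1 .$$
The learner sees $X_t$, chooses $A_t$ and observes $Y_t=Y_t^{(A_t)}$. With $g_*=\max_kg_k$, the regret and the gap distribution are
$$R_n=\mathbb E\sum_{t\le n}\{g_*(X_t)-g_{A_t}(X_t)\},\qquad F(\delta)=P\big(0<g_*-g_k\le\delta\text{ for some }k\big).$$

**Assumption 1 (Model assumptions).**

- **(M1) Covariate tails.** $P(|v^\top X|>u)\le2e^{-u/\sigma}$ for all unit vectors $v$ and all $u>0$.
- **(M2) Noise.** $\mathbb E[e^{s\xi^{(k)}}\mid X]\le e^{s^2/2}$ for all real $s$.
- **(M3) Smoothness.** Each $f_k$ lies in $\mathcal H(\beta,L)$. With $\ell$ the largest integer below $\beta$, this is the class of $f:\mathbb R\to[0,1]$ with $|f^{(i)}|\le L$ for $1\le i\le\ell$ and $|f^{(\ell)}(u)-f^{(\ell)}(u')|\le L|u-u'|^{\beta-\ell}$.
- **(M4) Margin.** $F(\delta)\le C_0\delta^\alpha$ for all $\delta>0$, where $\alpha\ge0$.

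**Remark 1.** (i) The law $P$ is unknown and need not have a density. (ii) Links may be flat or oscillating, so the indices need not be identifiable. (iii) Condition (M4) allows ties between arms. It is used only in Section 5.

Section 3 introduces the tournament and the policy. Section 4 treats estimation, and Section 5 treats regret. All proofs are in the Supplement.

## 3 Algorithm

### 3.1 Thresholded Comparisons

Let $(X_t,W_t,Y_t)_{t\le N}$ be i.i.d., with weights $0\le W_t\le\bar w$ such that $\mathbb E[W_t\mid X_t]=\mathbf 1_B(X_t)$ for some set $B$. Suppose that, given $(X_t,W_t)$ with $W_t>0$, the residual $Y_t-g(X_t)$ satisfies the bound in (M2). In ordinary regression $W_t=1$.

A *candidate* is a real function on a subset of $\mathbb R^d$, called its domain. Any expression involving a candidate is set to zero outside its domain. The evidence for $b$ against $a$ at resolution $\delta\in(0,1]$ is
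$$T_\delta(a,b)=\sum_{t\le N}W_t\,\mathbf 1\{|a-b|(X_t)>4\delta\}\,\operatorname{sgn}\big((b-a)(X_t)\big)\Big(Y_t-\frac{a(X_t)+b(X_t)}2\Big).$$
Thus $T_\delta(b,a)=-T_\delta(a,b)$. The *$\delta$-winner* of a finite family $\mathcal G$ minimizes $\max_{b\in\mathcal G}T_\delta(a,b)$ over $a\in\mathcal G$. Put $\phi_\delta(y)=\min(|y|,1)\mathbf 1\{|y|>4\delta\}$.

**Lemma 1 (Accuracy outside a small set).** Suppose a candidate $g^\circ$ satisfies $|g^\circ-g|\le\delta$ on its domain, except on a set $E$. Let $\psi_a=\mathbf 1_{B\setminus E}\,\phi_\delta(a-g^\circ)$ and $z>0$. With probability at least $1-|\mathcal G|e^{-z}-NP(E)$:

1. $T_\delta(g^\circ,a)\le\bar wz/\delta$ for all $a\in\mathcal G$.
2. Every $a\in\mathcal G$ with $T_\delta(a,g^\circ)\le\bar wz/\delta$ satisfies $NP\psi_a\le32\bar wz/\delta$. If $g^\circ\in\mathcal G$, this includes the $\delta$-winner.

### 3.2 The Policy

Let $\mathcal D=\{1,\frac12,\frac14,\dots\}\cap[1/n,1]$. The policy uses the model only through the following condition, which we verify for single-index rewards in Corollary 1.

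- **(E) Nets.** For each $\delta\in\mathcal D$ the learner has a finite family $\mathcal G_\delta$ of functions $\mathbb R^d\to[0,1]$. For each $k$, some $g^\circ\in\mathcal G_\delta$ has $P(|g^\circ-g_k|>\delta)\le n^{-5}$. A known function $H$ satisfies $H(\delta)\ge\log|\mathcal G_\delta|+5\log n$ and $H(\delta)\le H(\delta/2)\le C_HH(\delta)$.

Set $\Psi(\delta)=200K^2H(\delta)/\delta$.

**Algorithm 1 (Regret-matched elimination).** Start with $\mathcal A_1(x)=\{1,\dots,K\}$. For epochs $m=1,2,\dots$, until round $n$:

1. For $N_m=2^m$ rounds, draw $A_t$ uniformly from $\mathcal A_m(X_t)$.
2. For each $k$ and $\delta\in\mathcal D$, let $\hat g_{k,\delta}$ be the $\delta$-winner of $\mathcal G_\delta$ on this epoch's data, with $W_t=|\mathcal A_m(X_t)|\mathbf 1\{A_t=k\}$.
3. Let $\hat s_\delta(x)=\max_{k\in\mathcal A_m(x)}\hat g_{k,\delta}(x)-\min_{k\in\mathcal A_m(x)}\hat g_{k,\delta}(x)$. Summing over this epoch, compute
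$$\hat r_m=\max_{\delta\in\mathcal D}\Big\{\sum_t\big(\hat s_\delta(X_t)-10\delta\big)_+-\Psi(\delta)\Big\}.$$
4. Let $\delta_m$ be the smallest $\delta\in\mathcal D$ with $n\Psi(\delta)/N_m\le\hat r_m$. If there is none, let $\delta_m=1$.
5. Let $\mathcal A_{m+1}(x)$ consist of the arms $k\in\mathcal A_m(x)$ with $\hat g_{k,\delta_m}(x)\ge\max_{l\in\mathcal A_m(x)}\hat g_{l,\delta_m}(x)-10\delta_m$.

The weights in Step 2 are inverse propensities. As in Arya et al. (2026), they make each arm's statistics estimate integrals against the covariate law.

The quantity $\hat r_m$ estimates what exploration cost during the epoch. The quantity $n\Psi(\delta)/N_m$ bounds the future cost of the mistakes made by eliminating at resolution $\delta$. Step 4 accepts those mistakes once they cost no more than one epoch of exploration. The policy may therefore discard the best arm permanently on a small set of contexts.

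## 4 Uniform Estimation of the Reward Function

In this section we observe $2n$ i.i.d. pairs from $Y=g(X)+\xi$, where $g(x)=f(\theta^\top x)$ and (M1)–(M3) hold. We consider two design conditions, with known constants $c_0,r_0\in(0,1]$. Put $c_1=c_0r_0$.

**Assumption 2 (Design conditions).**

- **(D1) Regular index.** The variable $\theta^\top X$ is supported on an interval of length at least $r_0$. On that interval its law dominates $c_0$ times Lebesgue measure.
- **(D2) Regular planar marginals.** The evaluation set $\mathcal S$ lies in a centered ball of constant radius. For every $x\in\mathcal S$ and every $2\times d$ matrix $\Pi$ with orthonormal rows, the law of $\Pi X$ dominates $c_0$ times Lebesgue measure on the disc of radius $r_0$ around $\Pi x$.

**Remark 2.** (i) In fixed dimension, (D2) holds whenever $X$ has a density bounded below on a uniform neighborhood of $\mathcal S$. For Gaussian designs and the unit ball, it holds with dimension-free constants. Some distance from the boundary is needed in general: for the uniform law on a ball, boundary slabs of width $h$ have mass $o(h)$ even when $\theta$ is known.

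(ii) Condition (D1) alone does not permit uniform consistency. Let $X_2$ be a fair Bernoulli variable. Given $X_2=0$, let $X_1$ be uniform on $[0,10]$. Given $X_2=1$, let $X_1$ be uniform on $[0,3]$ with probability $1-n^{-2}$, and on $[0,9]$ otherwise. Take a smooth $f$ that vanishes up to $4$ and then strictly increases. The functions $f(x_1)$ and $f(x_1+x_2)$ agree on the whole sample with probability tending to one. Yet they differ by a constant at the support point $(8,1)$. After rescaling, both satisfy (D1). They also satisfy the design conditions 3.2, 3.3.2 and 3.3.3 of Ma and Cai. A further condition on the joint design is therefore necessary once strict monotonicity is dropped.

**The univariate smoother.** Fix a degree $q\ge0$ and put $M=8(q+1)^2$. For a direction $v$ and bandwidth $h$, cut $\mathbb R$ into bins of length $h$, and each bin into $M$ equal cells. Call a cell *full* if it contains at least $c_1nh/(4M)$ of the points $v^\top X_i$, $i\le n$.

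For a bin $I$, let $I^+$ be its union with the two bins on either side. On $I$, define $\hat f_{v,h}$ as a polynomial of degree at most $q$ that minimizes the largest absolute average residual over the full cells of $I^+$. Take zero if no cell is full. This is a minimax-residual fit in the style of Nemirovski (2000). For $\beta\le1$ one may take $q=0$.

**Choice of index and bandwidth.** Let $\mathcal V$ be an $n^{-2}$-net of the unit sphere with $|\mathcal V|\le n^{3d}$. Set
$$z=5d\log n,\qquad\delta_h=A\sqrt{z/(nh)},\qquad A=\max\{3C_1,64(q+1)\}/\sqrt{c_1},$$
where $C_1=C_1(q)\ge1$ is the constant in Lemma 3 of the Supplement. The candidates are
$$\hat g_{v,h}(x)=\hat f_{v,h}(v^\top x)\quad\text{on the domain}\quad\{x:\operatorname{dist}(v^\top x,v^\top\mathcal S)\le r_0/2\},$$
for $v\in\mathcal V$ and dyadic $h\le r_0/16$ with $\delta_h\le1$.

Using the last $n$ observations, *accept* $\hat g_{v,h}$ if
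$$T_{\delta_{h'}}(\hat g_{v,h},\hat g_{v',h'})\le z/\delta_{h'}\quad\text{for every candidate with }h'\le h.$$
Following Lepski (1991), let $\hat g(x)=\hat f_{\hat v,\hat h}(\hat v^\top x)$ be an accepted candidate of largest bandwidth, and zero if there is none. This is an index plug-in estimator, and it uses neither $\beta$ nor $L$.

**Theorem 1 (Sup-norm rate without monotonicity).** Assume (M1)–(M3) and (D2), with $0<\beta\le q+1$ and $d\log n\le cn$. With probability at least $1-Cn^{-2}$,
$$\sup_{x\in\mathcal S}|\hat g(x)-g(x)|\le C\Big(\frac{d\log n}n\Big)^{\beta/(2\beta+1)}.$$

**Key steps of the proof.**

(i) At the oracle bandwidth $h$, the net direction closest to $\theta$ gives a candidate with error $\delta_h$.

(ii) By Lemma 1, the selected candidate has error above $5\delta_h$ only on a set whose probability is a small multiple of $h$.

(iii) By the next lemma, a much larger error at one point would force such errors on a set of larger probability.

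**Lemma 2 (Large values of ridge differences).** Let $v,w\in\mathbb R^2$ be unit vectors, let $f\in\mathcal H(\beta,L)$ with $\beta\le q+1$, and let $D(y)=a(v^\top y)-f(w^\top y)$. Suppose $a$ is measurable and equals a polynomial of degree at most $q$ on an interval of length $h$ containing $v^\top y_0$. Then, for every $\rho>0$,
$$\operatorname{area}\Big\{y:|y-y_0|\le2h+2\rho,\ |D(y)|\ge\tfrac16|D(y_0)|-\tfrac13Lh^\beta\Big\}\ge\frac{h\rho}{12(q+1)^2}.$$

Smoothness alone would give an area of order $h^2$. The bound here does not depend on the angle between $v$ and $w$, so we never need $\hat v$ to be close to $\theta$.

**Theorem 2 (Lower bound).** Let $X$ and $\xi$ be independent and standard Gaussian, let $\mathcal S$ be the unit ball, and let $d\le n^{1-\epsilon}$ for a fixed $\epsilon>0$. For every estimator, there is a model satisfying (M3) under which its sup-norm error on $\mathcal S$ is at least $c(d\log n/n)^{\beta/(2\beta+1)}$ with probability at least $1/2$.

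Under (D1) alone, the univariate rate still holds outside a small set.

**Proposition 1.** Assume (M1)–(M3) and (D1), and let $C(\log n/n)^{\beta/(2\beta+1)}\le\delta\le1$. There is an index plug-in estimator whose error $e=|\hat g-g|$ satisfies $P[e\mathbf 1\{e>5\delta\}]\le Cd\log n/(n\delta)$ with probability at least $1-Cn^{-2}$.

## 5 Finite-time Regret Analysis

### 5.1 Upper Bounds

**Theorem 3 (Instance-dependent regret).** Let $2\le K\le n$, and let $g_1,\dots,g_K$ be any $[0,1]$-valued mean rewards. Assume (M2) and (E). For every $\delta_*\in\mathcal D$, Algorithm 1 has $R_n\le CQ\log n$, where $C$ depends only on $C_H$ and
$$Q=\Psi(\delta_*)+n\delta_*F(80\delta_*)+\max_{\delta\in\mathcal D,\ \delta\ge\delta_*}\sqrt{n\,\delta\,\Psi(\delta)\,F(80\delta)}.$$

If $H(\delta)=C\delta^{-p}\log n$ and (M4) holds, the choice $\delta_*\asymp n^{-1/(2+p+\alpha)}$ gives the bound stated in the introduction. For single-index rewards, define
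$$\gamma=\frac{1+\beta}{1+(2+\alpha)\beta}=1-\frac{(1+\alpha)\beta}{2\beta+1+\alpha\beta}.$$

**Corollary 1.** Under Assumption 1, Algorithm 1 with nets built from $(\beta,L,\sigma)$ has
$$R_n\le C\big(n^\gamma+\sqrt{dn}\big)\log^2n .$$

### 5.2 Lower Bounds and the Minimax Rate

From here on, $\sigma$ and $C_0$ exceed suitable constants depending on $(\alpha,\beta,L)$. The constant $c_0$ in (D1) is at most a small absolute constant.

**Theorem 4 (Regret lower bounds).** In each case below, every policy suffers the stated regret on some instance satisfying Assumption 1.

(a) If $\alpha\beta\le1$, then $R_n\ge cn^\gamma$. The indices can be taken known and satisfying (D1). For $\alpha\le1$, the contexts can be taken uniform on $[-1,1]^d$.

(b) If $\alpha=1$, $\beta\ge1$ and $K=3$, then $R_n\ge cn^\gamma$. This holds with known indices satisfying (D1), and with links whose slopes are bounded below by a positive constant on the index ranges.

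(c) If $\alpha\min(\beta,1)\le1$ and $16\log^3n\le d\le n^{1-\epsilon}$, then $R_n\ge\sqrt{dn}\,e^{-C\sqrt{\log n}}$, with standard Gaussian contexts.

Since $\gamma\ge1/2$ exactly when $\alpha\beta\le1$, Corollary 1 and parts (a) and (c) give the following.

**Corollary 2 (Minimax regret).** Let $d\le n^{1-\epsilon}$. Suppose that $\alpha\beta\le1$, or that $\alpha\le1$ and $d\ge16\log^3n$. The minimax regret under Assumption 1 is $n^\gamma+\sqrt{dn}$, up to a factor $n^{o(1)}$. For fixed $d$ and $\alpha\beta\le1$, it lies between $cn^\gamma$ and $Cn^\gamma\log^2n$.

**Corollary 3 (Price of bandit feedback).** Fix $d$ and $0<\alpha\le1/\beta$. Consider the instances satisfying Assumption 1 and (D1) for every arm. If all $K$ rewards are revealed in each round, a greedy policy has regret $\tilde O(n^{1-(1+\alpha)\beta/(2\beta+1)})$. With bandit feedback, the minimax regret is $\tilde\Theta(n^{1-(1+\alpha)\beta/(2\beta+1+\alpha\beta)})$.

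**Remark 3.** (i) The effective dimension is $1+\alpha\beta$. The contexts where an arm is within $\Delta$ of optimal may have mass only $\Delta^\alpha$. When the indices differ, this mass can be spread over the arm's entire index range. The whole link must then be learned from few cheap observations.

(ii) Audibert and Tsybakov (2007) find the same exponent in univariate classification when the design density is not bounded below. Here the density is regular, and the cost of exploration produces the thinning.

(iii) Part (b) shows that increasing links and regular indices do not restore the one-dimensional rate. A learnability condition, such as the one Ma and Cai impose, is needed for it.

## 6 Conclusion

Monotonicity is not needed for optimal uniform estimation in the single-index model, at any smoothness level. In bandits, the one-dimensional rate does not extend to the full single-index class, where the exponent is $\gamma$ for $\alpha\beta\le1$ and fixed $d$.

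Our results are statistical. The estimator searches $n^{O(d)}$ directions, and the policy searches exponentially large nets and requires $\beta$. We do not claim that the policy attains the faster rate of Ma and Cai on their subclass. For $\alpha\beta>1$ in fixed dimension, Corollary 1 gives $\tilde O(\sqrt n)$, and we have not determined the minimax exponent.

# Supplement

Write $\beta'=\min(\beta,1)$. Every $f\in\mathcal H(\beta,L)$ satisfies $|f(u)-f(u')|\le L|u-u'|^{\beta'}$. It also differs from its Taylor polynomial at $u_0$ by at most $L|u-u_0|^\beta$.

We use the Markov brothers' inequality: a polynomial $p$ of degree at most $q$ satisfies $\sup_J|p'|\le2q^2|J|^{-1}\sup_J|p|$ on every interval $J$.

The lower bounds use the bump $\kappa(u)=(1-u^2)_+^\beta$. For small $c$ and $h\le1$, the function $\frac12$ plus any signed sum of translates of $ch^\beta\kappa(\cdot/h)$ with non-overlapping supports lies in $\mathcal H(\beta,L)$.

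## A Proofs of Section 3

**Proof of Lemma 1.** Fix $a$. Let $Z$ be one summand of $T_\delta(a,g^\circ)$, multiplied by $\mathbf 1\{X\notin E\}$. Consider a point $X\notin E$ in both domains at which $y=|a-g^\circ|(X)>4\delta$. There,
$$\operatorname{sgn}(g^\circ-a)\Big(g-\frac{a+g^\circ}2\Big)\ge\frac y2-\delta\ge\frac y4 .$$
Take $s=\delta/\bar w$, so that $sW\le\delta\le\min(y/4,1)$. Then
$$\mathbb E[e^{-sZ}\mid X,W]\le e^{-sWy/4+s^2W^2/2}\le e^{-sWy/8}\le1-\frac{sW\min(y,1)}{16}.$$
At all other points $Z=0$. Hence $\mathbb Ee^{-sZ}\le e^{-sP\psi_a/16}$.

Apply the exponential Markov inequality, take a union bound over $a$, and exclude the event that some $X_t\in E$. With the stated probability,
$$T_\delta(a,g^\circ)\ge NP\psi_a/16-\bar wz/\delta\qquad\text{for all }a\in\mathcal G.$$
Antisymmetry gives claim 1, and rearranging gives claim 2. If $g^\circ\in\mathcal G$, the winner $\hat a$ has $T_\delta(\hat a,g^\circ)\le\max_bT_\delta(g^\circ,b)\le\bar wz/\delta$. ∎

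## B Proofs and Auxiliary Results of Section 4

Fix $v_*\in\mathcal V$ with $|v_*-\theta|\le n^{-2}$, and let $E_0=\{x:|(v_*-\theta)^\top x|>1/n\}$. By (M1), $P(E_0)\le2e^{-n/\sigma}$. Call an interval *well sampled* if the law of $\theta^\top X$ dominates $c_1$ times Lebesgue measure on it.

**Lemma 3 (The smoother in the oracle direction).** Let $\beta\le q+1$ and $\log^2n/n\le h\le1$. With probability at least $1-Cn^{-2}$, every bin $I$ for which $I^+$ contains a well-sampled interval of length $h$ satisfies
$$\sup_I|\hat f_{v_*,h}-f|\le C_1\Big(Lh^\beta+Ln^{-\beta'}+\sqrt{\frac{\log n}{c_1nh}}\Big),$$
where $C_1\ge1$ depends only on $q$.

*Proof.* The following three events hold together with the stated probability.

- No $X_i$ lies in $E_0$.
- Every well-sampled cell is full. There are at most $M/(c_1h)\le n$ such cells. After trimming $1/n$ from both ends of one, the expected number of points $\theta^\top X_i$ in it is at least $c_1nh/(2M)$. The binomial Chernoff bound and the first event then apply.
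- The average noise in every full cell is at most $\sqrt{24M\log n/(c_1nh)}$ in absolute value. This follows from (M2), conditionally on the design, since at most $n$ cells are full.

Let $p_0$ be the Taylor polynomial of $f$ at the center of $I$. On each full cell of $I^+$, its absolute average residual is at most
$$\varepsilon=L(3h)^\beta+Ln^{-\beta'}+\sqrt{24M\log n/(c_1nh)}.$$
The fitted polynomial does at least as well. So their difference $p$ satisfies $|p|\le2\varepsilon$ at some point of each full cell of $I^+$.

Let $J\subset I^+$ be well sampled and of length $h$. Every point of $J$ is within $2h/M$ of such a point in $J$. By the Markov brothers' inequality,
$$\sup_J|p|\le2\varepsilon+(4q^2/M)\sup_J|p|,$$
so $\sup_J|p|\le4\varepsilon$. Equivalence of norms on polynomials gives $\sup_{I^+}|p|\le C(q)\varepsilon$. Adding the Taylor error finishes the proof. ∎

**Proof of Lemma 2.** For a suitable sign, the unit vector $e=(v\pm w)/|v\pm w|$ satisfies $v^\top e=|w^\top e|=:c_e\ge1/\sqrt2$. Let $J$ be the segment through $y_0$ in direction $e$ on which $v^\top y$ ranges over the given interval. It has length $h/c_e\le2h$, and $|w^\top(y-y_0)|\le h$ on it.

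By Taylor expansion of $f$ at $w^\top y_0$, the restriction of $D$ to $J$ is within $Lh^\beta$ of a polynomial $p$ of degree at most $q$ with $p(y_0)=D(y_0)$. By the Markov brothers' inequality, $|p|\ge\frac12\sup_J|p|$ on a subsegment $J'$ of length $|J|/(4(q+1)^2)$. Thus
$$|D|\ge\mu:=\tfrac12|D(y_0)|-Lh^\beta\quad\text{on }J'.$$

Let $Z$ be uniform on $J'$, and let $S,S'$ be uniform on $[0,\rho]$, all independent. With unit vectors $v^\perp,w^\perp$ orthogonal to $v,w$, put
$$Z_1=Z+Sv^\perp,\qquad Z_2=Z+S'w^\perp,\qquad Z_3=Z+Sv^\perp+S'w^\perp .$$
Each of the two ridge functions is invariant under one of the two shifts. This gives the classical identity (see Pinkus, 2015)
$$D(Z)=D(Z_1)+D(Z_2)-D(Z_3).$$
So $|D(Z_i)|\ge\mu/3$ for some $i$, and that $Z_i$ lies in the set in the statement.

Both $Z_1$ and $Z_2$ are uniform on parallelograms of area $c_e|J'|\rho=h\rho/(4(q+1)^2)$. The variable $Z_3$ is an independent shift of $Z_1$, so it obeys the same density bound. A union bound over $i$ gives the claim. ∎

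**Proof of Theorem 1.** Let $h_*$ be the largest dyadic $h$ with $3C_1Lh^\beta\le\delta_h$, and put $\delta=\delta_{h_*}$. Then $h_*\asymp(z/n)^{1/(2\beta+1)}$ and $\delta\asymp(z/n)^{\beta/(2\beta+1)}$. Since $d\log n\le cn$, the bandwidth $h_*$ belongs to the grid.

*The oracle is accurate.* By (D2), the interval $\theta^\top x\pm3r_0/4$ is well sampled for every $x\in\mathcal S$, because the corresponding chords of the disc have length at least $r_0$. Hence every bin used by $g^\circ=\hat g_{v_*,h_*}$ on its domain is well sampled. Lemma 3, the choice of $A$, and $n^{-\beta'}=o(\delta)$ give $|g^\circ-g|\le\delta$ on that domain outside $E_0$.

*The selected candidate has a small exceptional set.* Condition on the first half of the data. Apply Lemma 1 to the family of all candidates, with $\bar w=1$ and $E=E_0$, at each resolution $\delta_{h'}\ge\delta$. The total failure probability is at most $n^{3d}(\log_2n)^2e^{-z}+nP(E_0)\log_2n\le Cn^{-2}$.

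By claim 1, $g^\circ$ is accepted. Thus $\hat h\ge h_*$ and $T_\delta(\hat g,g^\circ)\le z/\delta$. Since $\phi_\delta\ge\delta$ wherever it is nonzero, claim 2 gives
$$P(\psi_{\hat g}>0)\le\frac{32z}{n\delta^2}=\frac{32h_*}{A^2}\le\frac{c_1h_*}{128(q+1)^2}.\tag{1}$$

*No point has a large error.* Suppose $|\hat g(x)-g(x)|>32\delta$ for some $x\in\mathcal S$. Choose $\Pi$ whose row space contains $\hat v$ and $\theta$. Apply Lemma 2 in this plane with $y_0=\Pi x$, $h=h_*$ and $\rho=r_0/8$. This is allowed because $\hat h\ge h_*$.

Since $Lh_*^\beta\le\delta$, we obtain a planar set within $3r_0/8$ of $\Pi x$ on whose preimage $|\hat g-g|>5\delta$. By (D2), the preimage has probability at least $c_1h_*/(96(q+1)^2)$. Its points outside $E_0$ lie in the domains of both $\hat g$ and $g^\circ$, and they satisfy $|\hat g-g^\circ|>4\delta$. As $P(E_0)=o(h_*)$, this contradicts (1). ∎

**Proof of Theorem 2.** Let $h=(d\log n/n)^{1/(2\beta+1)}$ and $f=\frac12+ch^\beta\kappa(\cdot/h)$. The ball of radius $1/2$ in $\mathbb R^{d-1}$ contains at least $(4h)^{-(d-1)}$ points $y$ that are $2h$-separated. The logarithm of this number is at least $c'd\log n$, where $c'$ depends only on $\beta$ and $\epsilon$.

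Lift these points to the unit vectors $(y,\sqrt{1-|y|^2})$. Any two lifts $v,w$ form an angle of at most $\pi/3$ whose sine is at least $h$. A unit vector $x\perp v$ in their span therefore has $|w^\top x|\ge h$. Hence $f(v^\top x)-f(w^\top x)=ch^\beta$.

The Kullback–Leibler divergence of each sample law from the law with $g\equiv\frac12$ is at most $c^2nh^{2\beta+1}=c^2d\log n$. For $c^2\le c'/4$, Fano's inequality shows that every estimator has error at least $ch^\beta/2$, with probability at least $1/2$, under one of these models. ∎

**Proof of Proposition 1.** Take $q\ge\beta-1$ and $h=(\log n/n)^{1/(2\beta+1)}$. Use the candidates $\hat f_{v,h}(v^\top x)$, $v\in\mathcal V$, with domain $\mathbb R^d$. Output their $\delta$-winner $\hat a$ on the second half of the data, clipped to $[0,1]$.

By (D1), Lemma 3 applies to every bin within $1/n$ of the support of $\theta^\top X$. So the candidate in direction $v_*$ is within $\delta$ of $g$ outside a set $E$ equal to $E_0$ plus a null set. Outside $E$ we have $e\mathbf 1\{e>5\delta\}\le\frac54\psi_{\hat a}$. Lemma 1 gives $P[e\mathbf 1\{e>5\delta\}]\le40z/(n\delta)+P(E_0)$. ∎

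## C Proofs of Section 5

**Proof of Theorem 3.** Define the spread of the active arms and the value lost through earlier eliminations:
$$s_m(x)=\max_{k\in\mathcal A_m(x)}g_k(x)-\min_{k\in\mathcal A_m(x)}g_k(x),\qquad\lambda_m(x)=g_*(x)-\max_{k\in\mathcal A_m(x)}g_k(x).$$
Put $r_m=N_mPs_m$ and $\Lambda_m=\sum_{i<m}(\hat r_i)_+$. Given the past, the expected regret of epoch $m$ is at most $r_m+N_mP\lambda_m$.

For every $y>0$,
$$P[s_m\mathbf 1\{s_m\le y\}]\le yF(2y)+P\lambda_m.\tag{2}$$
Indeed, where $\lambda_m>y$ the integrand is at most $\lambda_m$. Where $\lambda_m\le y$ and $0<s_m\le y$, the worst active arm has a gap in $(0,2y]$.

*Step 1: the good event.* Fix a completed epoch and condition on its past. For a fixed $[0,1]$-valued function $\psi$, Chernoff's method shows that each of
$$\sum_t\psi(X_t)\le2N_mP\psi+z,\qquad N_mP\psi\le2\sum_t\psi(X_t)+2z\tag{3}$$
fails with probability at most $e^{-z}$.

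For each $k$ and $\delta$, apply Lemma 1 with $\bar w=K$, $z=H(\delta)$, $B=\{x:k\in\mathcal A_m(x)\}$, and the approximant and exceptional set $E_{k,\delta}$ from (E). Apply also the first bound in (3) to every $\psi_a$. The function $\psi_{k,\delta}$ associated with the winner then satisfies
$$N_mP\psi_{k,\delta}\le32KH(\delta)/\delta,\qquad\sum_t\psi_{k,\delta}(X_t)\le65KH(\delta)/\delta .$$
We also require that no $X_t$ lies in $E_{k,\delta}$.

Define
$$e_\delta(x)=\max_{k\in\mathcal A_m(x)}|\hat g_{k,\delta}(x)-g_k(x)|,\qquad\eta_\delta=2e_\delta\mathbf 1\{e_\delta>5\delta\}.$$
Then $\eta_\delta\le\sum_k(\frac52\psi_{k,\delta}+2\cdot\mathbf 1_{E_{k,\delta}})$. Consequently, for all $\delta\in\mathcal D$,
$$N_mP\eta_\delta\le\Psi(\delta),\qquad\sum_t\eta_\delta(X_t)\le\Psi(\delta),\qquad|\hat s_\delta-s_m|\le2e_\delta\le10\delta+\eta_\delta.\tag{4}$$

Finally, require (3) for $s_m$ and for $s_m\mathbf 1\{s_m>40\delta_*\}$, with $z=5\log n\le Q/2$. Over all epochs, the total failure probability is $O(Kn^{-4}\log^2n)$. This contributes $O(1)$ to the regret, so we work on the good event.

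*Step 2: $\hat r_m$ tracks $r_m$.* By (4), $(\hat s_\delta-10\delta)_+\le s_m+\eta_\delta$. Hence
$$(\hat r_m)_+\le\sum_ts_m(X_t)\le2r_m+Q.\tag{5}$$
Also by (4),
$$s_m\mathbf 1\{s_m>40\delta_*\}\le2(s_m-20\delta_*)_+\le2(\hat s_{\delta_*}-10\delta_*)_++2\eta_{\delta_*}.$$
The sum of the right side over the epoch is at most $2\hat r_m+4\Psi(\delta_*)$. Combining this with (3), and with (2) at $y=40\delta_*$, gives
$$r_m\le4\hat r_m+CQ+N_mP\lambda_m.\tag{6}$$

*Step 3: the cost of wrong eliminations.* We have
$$nP\eta_{\delta_m}\le(\hat r_m)_+.\tag{7}$$
If the rule defining $\delta_m$ has a solution, this follows from (4). Otherwise $\delta_m=1$ and $\eta_1=0$.

Where $e_{\delta_m}\le5\delta_m$, the best active arm survives. Elsewhere, the empirically best arm survives, and it is within $2e_{\delta_m}$ of the best active arm. Thus $\lambda_{m+1}\le\lambda_m+\eta_{\delta_m}$. Since $\lambda_1=0$,
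$$nP\lambda_m\le\Lambda_m.\tag{8}$$

*Step 4: the cost of exploration.* We claim that every epoch satisfies
$$r_m\le CQ+3N_m\Lambda_m/n.\tag{9}$$
This is clear for $m=1$. We prove it for $m+1$ in two cases.

If $\hat r_m\le Q$, note that $s_{m+1}\le s_m$, so $r_{m+1}\le2r_m$. The claim follows from (6) and (8).

Now let $\hat r_m>Q$. The elimination rule gives $s_{m+1}\le20\delta_m+\eta_{\delta_m}$, so $s_{m+1}\mathbf 1\{s_{m+1}>40\delta_m\}\le2\eta_{\delta_m}$. By (2), (7) and (8),
$$r_{m+1}\le80N_m\delta_mF(80\delta_m)+6N_m\Lambda_{m+1}/n .$$
If $\delta_m\le\delta_*$, the first term is at most $80Q$. Otherwise $\delta_m/2$ belongs to $\mathcal D$ and violates the rule defining $\delta_m$. Then $N_mQ<n\Psi(\delta_m/2)\le2C_Hn\Psi(\delta_m)$, and
$$N_m\delta_mF(80\delta_m)\le\frac{2C_H\,n\delta_m\Psi(\delta_m)F(80\delta_m)}Q\le2C_HQ .$$
This proves (9).

*Step 5: summation.* By (5) and (9), each completed epoch satisfies
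$$\Lambda_{m+1}\le(1+6N_m/n)\Lambda_m+CQ.$$
The completed epochs have total length at most $n$, so $\Lambda_m\le Ce^6Qm$. There are $O(\log n)$ epochs, and $\sum_mN_m\le3n$ including the last. By (8) and (9),
$$\sum_m(r_m+N_mP\lambda_m)\le\sum_m(CQ+4N_m\Lambda_m/n)\le CQ\log n.\qquad∎$$

**Proof of Corollary 1.** Put $U=6\sigma\log n$. Take an $n^{-2/\beta'}$-net of the sphere, whose log-cardinality is at most $Cd\log n$. Let $v$ be the net point nearest to $\theta_k$. By (M1), outside an event of probability $4n^{-6}$,
$$|\theta_k^\top X|\le U,\qquad|(v-\theta_k)^\top X|\le Un^{-2/\beta'}.$$
In that case $|f_k(v^\top X)-g_k(X)|\le1/(2n)$.

On a unit interval, $\mathcal H(\beta,L)$ has a sup-norm $\delta/2$-net of log-cardinality at most $C\delta^{-1/\beta}$ (Kolmogorov and Tikhomirov, 1959). Concatenate such nets over $[-U-1,U+1]$ and compose them with the net directions. This verifies (E) with $H(\delta)=C(\delta^{-1/\beta}+d)\log n$.

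Let $\delta_0=n^{-\beta/(1+(2+\alpha)\beta)}$, so that $\delta_0^{-1-1/\beta}=n\delta_0^{1+\alpha}=n^\gamma$. Choose $\delta_*\in\mathcal D$ within a factor of two of $\max(\delta_0,\sqrt{d/n})$. The first two terms of $Q$ are at most $C(n^\gamma+\sqrt{dn})\log n$. For $\delta\in[\delta_*,1]$,
$$n\delta\Psi(\delta)F(80\delta)\le Cn(\delta^{\alpha-1/\beta}+d)\log n\le C(n^{2\gamma}+dn)\log n .$$
Theorem 3 completes the proof. ∎

**Proof of Theorem 4(a) and (b).** We adapt the bump construction of Rigollet and Zeevi (2010). Arms not specified below have mean zero, and the noise is standard Gaussian. Let
$$J=\lceil n^{1/(1+(2+\alpha)\beta)}\rceil,\qquad h=\frac1{2J},\qquad\Delta=h^\beta,\qquad b_j(x)=c\Delta\,\kappa\Big(\frac{x_2}h-(2j-1)\Big).$$
For $\omega\in\{\pm1\}^J$, put $b=\sum_j\omega_jb_j$. This function vanishes unless $x_2\in[0,1]$.

*Instances for (a).* Let $w=\Delta^\alpha$ and $a(x)=c(|x_1|-w)_+^{1/\alpha}$, with $a=0$ if $\alpha=0$. On $[-1,1]^d$, set
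$$g_1=\tfrac12+a,\qquad g_2=\tfrac12+b .$$
Since $1/\alpha\ge\beta$, both links lie in $\mathcal H(\beta,L)$ for small $c$, after a smooth cutoff of $a$ outside $[-1,1]$.

For $\alpha\le1$, let $P$ be uniform on the cube. For $\alpha>1$, let $P$ be uniform on the cube minus the strip $\{w<|x_1|<w+(2\Delta)^\alpha,\ x_2>0\}$. The strip has vanishing relative volume. Thus (M1) holds by Hoeffding's inequality, and both coordinates satisfy (D1).

We check the margin for $\alpha>0$. The zero arms have gaps at least $1/2$, so only $|a-b|$ matters.

- On $\{|x_1|\le w\}$ the gap is $|b|$. This region contributes at most $Cw\min\{1,(\delta/c\Delta)^{1/\beta}\}\le C\delta^\alpha$ to $F(\delta)$.
- Off this region, for $\alpha\le1$, fix $x_2$. By subadditivity of $u\mapsto u^\alpha$, the values of $|x_1|$ with $|a-b|\le\delta$ form a set of length at most $(2\delta/c)^\alpha$.
- Off this region, for $\alpha>1$, removal of the strip ensures $|a-b|\ge a/2$ almost surely. Also $P(0<a\le2\delta)\le C\delta^\alpha$.

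So (M4) holds. Put $\psi_j=b_j\mathbf 1\{|x_1|\le w\}$.

*Instances for (b).* Let $(X_1,X_2)$ be uniform on the hexagon $\{|x_2|\le1,\ |x_2\pm x_1|\le3/2\}$. Let the other coordinates be independent and uniform on $[-1,1]$. On the support, set
$$g_1=\tfrac12+\sqrt c\,(x_2+x_1),\qquad g_3=\tfrac12+\sqrt c\,(x_2-x_1),\qquad g_2=\tfrac12+\sqrt c\,x_2+b .$$
Each index is normal to two opposite sides of the hexagon, so (D1) holds. As $\beta\ge1$, all slopes are at least $\sqrt c/2$ for small $c$. Given $x_2$, each pairwise difference is affine in $x_1$ with slope at least $\sqrt c$ in absolute value. Hence (M4) holds with $\alpha=1$. Put $\psi_j=\frac12b_j\mathbf 1\{\sqrt c\,|x_1|\le b_j/2\}$.

*The regret bound.* In both cases $P\psi_j\ge c'h\Delta^{1+\alpha}$. On $\{b_j>0\}$, the following hold:

- If $\omega_j=-1$, pulling arm 2 costs at least $b_j\ge\psi_j$.
- If $\omega_j=+1$, pulling any other arm costs at least $\psi_j$.

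Fix the other signs. Let $\mathbb P_\pm$ be the trajectory laws for $\omega_j=\pm1$, and let $R_j^\pm$ be the expected regret incurred on $\{b_j>0\}$. By the chain rule,
$$\mathrm{KL}(\mathbb P_-\|\mathbb P_+)=2\,\mathbb E_-\sum_tb_j(X_t)^2\mathbf 1\{A_t=2\}\le2\Delta R_j^- .$$
So either $R_j^-\ge1/(4\Delta)$, or Pinsker's inequality bounds the total variation distance by $1/2$. In the second case, since $X_t$ is independent of the past,
$$\mathbb P_-(A_t=2\mid X_t=x)+\mathbb P_+(A_t\ne2\mid X_t=x)\ge\tfrac12,$$
and therefore $R_j^-+R_j^+\ge nP\psi_j/2$.

As $nh\Delta^{2+\alpha}\asymp1$, both cases give $R_j^-+R_j^+\ge c''/\Delta$. Summing over $j$ and averaging over $\omega$ gives regret at least $c''J/(2\Delta)\asymp n^\gamma$. ∎

**Proof of Theorem 4(c).** For $\beta\le1$, let $\chi(u)=\operatorname{sgn}(u)\min(|u|,1)^\beta$. For $\beta>1$, let $\chi$ be smooth, odd and nondecreasing, with $\chi'(0)>0$ and $\chi=1$ on $[1,\infty)$. Set
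$$\tau=\sqrt{\log(n/d)},\qquad p=e^{-\tau^2/2}=\sqrt{d/n},\qquad j=\Big\lfloor\frac d{16\log^3n}\Big\rfloor,\qquad m=\Big\lfloor\frac j{100p}\Big\rfloor .$$
Draw $\theta$ uniformly from the sphere. Use Bernoulli rewards with
$$g_1=\tfrac12,\qquad g_2(x)=\tfrac12+c\,\chi(\theta^\top x-\tau-1),$$
where $c\le1/4$ is small, and give any other arms mean zero. Assumption 1 holds, because $F(\delta)\le C\delta^{1/\beta'}\le C\delta^\alpha$ for $\delta\le1$.

Call a pull of arm 2 a *hit* if $\theta^\top X_t>\tau$. Let $\mathcal E$ be the event that the first $m$ pulls of arm 2, or all of them if there are fewer, contain at least $j$ hits. We show that $\mathcal E$ is unlikely.

Put $\varepsilon=1/\log n$. Let $G$ be the event that $|\sum_{t\in S}X_t|^2\le jd(1+\varepsilon)$ for every set $S$ of $j$ rounds. A chi-square variable with $d$ degrees of freedom exceeds $d(1+\varepsilon)$ with probability at most $e^{-d\varepsilon^2/8}$. Hence $\mathbb P(G^c)\le n^je^{-d\varepsilon^2/8}\le1/n$.

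For fixed $y$ and $u>0$, the spherical cap bound is $\mathbb P(\theta^\top y>u)\le e^{-du^2/(2|y|^2)}$. For contexts in $G$ and a fixed $S$, it gives
$$\mathbb P_\theta\big(\theta^\top X_t>\tau\text{ for all }t\in S\big)\le\exp\Big(-\frac{j\tau^2}{2(1+\varepsilon)}\Big)\le(e^{1/2}p)^j .$$

Consider the reference experiment in which arm 2 always has mean $\frac12-c$. There the trajectory is independent of $\theta$, so $\mathcal E\cap G$ has probability at most $\binom mj(e^{1/2}p)^j\le(e^{3/2}/100)^j$.

Now condition on $\theta$, all contexts and the policy's randomness. The true and reference reward laws differ only at hits, each with likelihood ratio at most $3$. Stopping at the $j$-th hit gives
$$\mathbb P(\mathcal E\cap G)\le(3e^{3/2}/100)^j\le1/7 .$$

Let $N_+=\#\{t:\theta^\top X_t\ge\tau+2\}$. Outside $\mathcal E$ there are two cases. If arm 2 is pulled at least $m$ times, the regret is at least $c(m-j)$. Otherwise there are fewer than $j$ hits in total, and the regret is at least $c(N_+-j)$.

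The variable $N_+$ is binomial with mean at least $n(2\pi)^{-1/2}e^{-(\tau+3)^2/2}\ge\sqrt{dn}\,e^{-C\sqrt{\log n}}$. It exceeds half its mean with probability tending to one. Also $m\ge c\sqrt{dn}/\log^3n$. Since $j\le d\le n^{-\epsilon/2}\sqrt{dn}$, the term $j$ is negligible in both cases. The regret averaged over $\theta$ is therefore at least $\sqrt{dn}\,e^{-C\sqrt{\log n}}$. ∎

**Proof of Corollary 3.** The bandit statement follows from Corollary 1 and Theorem 4(a).

Under full information, apply Proposition 1 to each arm's past data at round $t$, with $\delta\asymp(\log t/t)^{\beta/(2\beta+1)}$, and play greedily. The gap of the chosen arm is at most twice the largest estimation error. So, for $t$ above a constant, the expected regret of the round is at most
$$10\delta F(10\delta)+\frac{Cd\log t}{t\delta}+Ct^{-2}=O(\delta^{1+\alpha}+\delta^{1+1/\beta})=O(\delta^{1+\alpha}).$$
Summing over $t\le n$ gives the stated bound. ∎
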